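\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_A}

\title{A short proof of the convergence estimate of a two-level iterative
algorithm for symmetric three-temperature energy linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao, Huang and Xu bounded the energy-norm convergence factor of the
physical-variable based coarsening two-level (PCTL) algorithm with exact
subproblem solves. Their bound applies to symmetric, strictly diagonally
dominant three-temperature systems with M-matrix diffusion blocks and negative
diagonal couplings. We give a short, self-contained proof of it under the same
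assumptions. The proof follows one error vector through two orthogonal
projections, and replaces the smoothing and approximation properties by the
Cauchy--Schwarz inequality and Pythagoras' theorem. It gives a simpler bound
that never exceeds the original one. We also recover their computable estimate
in terms of diagonal dominance and coupling strength.
\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to simplify the convergence analysis of the
physical-variable based coarsening two-level (PCTL) algorithm. The algorithm
solves three-temperature (3-T) linear systems, which in the symmetric case read
\begin{equation}\label{eq:main}
Ax:=\begin{bmatrix} A_r&0&D_{er}\\ 0&A_i&D_{ei}\\ D_{er}&D_{ei}&A_e\end{bmatrix}
\begin{bmatrix}x_r\\x_i\\x_e\end{bmatrix}
=\begin{bmatrix}b_r\\b_i\\b_e\end{bmatrix}=:b .
\end{equation}
All blocks of $A$ are real $n\times n$ matrices, and $r,i,e$ stand for
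radiation, ions and electrons. We work under the assumptions of \cite{HHX}:
\begin{itemize}
\item[(1)] Each $A_\alpha$ $(\alpha=r,i,e)$ is a symmetric positive definite
(SPD) M-matrix. Thus its off-diagonal entries are nonpositive and its inverse
is entrywise nonnegative.
\item[(2)] $D_{er}$ and $D_{ei}$ are diagonal, and their diagonal entries are
negative.
\item[(3)] $A$ is strictly diagonally dominant, and hence SPD.
\end{itemize}

The PCTL algorithm is due to Xu, Mo and An \cite{XMA}. It was later applied to
multigroup radiation diffusion \cite{YZXSS} and given an adaptive setup phase
\cite{HYX}. Hao, Huang and Xu \cite[Theorem 3.10]{HHX} bounded its convergence
factor, for exact subproblem solves, by an explicit function $\kappa$ of two
spectral parameters. Theirs is the only earlier proof of this bound that we
know. It starts from a general two-grid theorem \cite{RS,MO}, whose hypotheses
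are a smoothing property and a weak approximation property. Two lemmas reduce
these properties to matrix inequalities. Each inequality is then established by
block elimination in a parameter-dependent $3n\times3n$ matrix.

We prove the same bound without the general theorem, the two lemmas or the two
parameter-dependent matrices. After the radiation and ion solves, the error is
orthogonal, in the energy inner product, to every vector with zero electron
component. Testing it against two explicit vectors bounds from below the energy
removed by the next two solves (Lemma~\ref{lem:energy}). What remains is to
compare the coarse matrix with the Schur complement of $A$
(Lemma~\ref{lem:compare}). That step uses two $n\times n$ inequalities from
\cite{HHX}, which we prove again. Only elementary linear algebra is assumed.

Section~\ref{sec:pctl} describes the parameters and the algorithm, and
Section~\ref{sec:conv} contains the proof. Section~\ref{sec:factors} discusses
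the resulting bound and deduces the computable estimate of
\cite[Theorem 4.1]{HHX}. Section~\ref{sec:concl} concludes.

\section{3-T linear systems and the PCTL algorithm}\label{sec:pctl}

\subsection{3-T linear systems}

System \eqref{eq:main} comes from an implicit, linearized discretization of
three diffusion equations coupled by local energy exchange; see
\cite[Section 2.1]{HHX}. Put
\[
K_\alpha:=D_{e\alpha}A_\alpha^{-1}D_{e\alpha}\quad(\alpha=r,i),\qquad
K:=K_r+K_i,\qquad S:=A_e-K .
\]
By (1) and (2), each $K_\alpha$ is SPD and entrywise nonnegative. The matrix
$S$ is a Schur complement of $A$, so it is SPD. The first parameter of
\cite{HHX} is
\[
\rho_s:=\lambda_{\max}(A_e^{-1}K)\in(0,1).
\]

\subsection{PCTL algorithm}

Let $\one=(1,\dots,1)^T\in\mathbb R^n$. For $\alpha=r,i$, let $P_\alpha$ be the
diagonal matrix determined by
\begin{equation}\label{eq:P}
P_\alpha\one=-A_\alpha^{-1}D_{e\alpha}\one .
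\end{equation}
Its diagonal is positive by (1) and (2). The interpolation operator is
$P:=(P_r^T,P_i^T,I)^T$ and the coarse matrix is $A_c:=P^TAP$. There are three
kinds of update, each performed exactly:
\begin{align*}
\text{F-step:}\quad & x_\alpha\leftarrow A_\alpha^{-1}(b_\alpha-D_{e\alpha}x_e)
   \quad(\alpha=r,i),\\
\text{C-step:}\quad & x_e\leftarrow A_e^{-1}(b_e-D_{er}x_r-D_{ei}x_i),\\
\text{coarse step:}\quad & x\leftarrow x+PA_c^{-1}P^T(b-Ax).
\end{align*}
One PCTL iteration \cite[Algorithm 2.1]{HHX} applies them in the order F, C,
coarse, C, F. We denote its error propagation matrix by $E_{PCTL}$.

The matrix $N_\alpha:=-D_{e\alpha}P_\alpha$ is diagonal and SPD. Hence
\[
L_\alpha:=P_\alpha^{-1}(-A_\alpha^{-1}D_{e\alpha})=N_\alpha^{-1}K_\alpha
\]
has real positive eigenvalues. The second parameter of \cite{HHX} is
\[
\rho_1:=\max_{\alpha=r,i}\ \lambda_{\min}(L_\alpha)^{-2}.
\]

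\section{Convergence of the PCTL algorithm}\label{sec:conv}

We write $\ip yz=y^TAz$, and use $\|\cdot\|_A$ for the associated vector and
operator norms. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is
positive semidefinite. Inequalities between vectors are entrywise.

\subsection{Convergence of the two-level cycle}

The first estimate combines classical ideas. Viewing exact solves as orthogonal
projections is basic to subspace correction methods \cite{Xu}. Bounding the
total displacement by the loss of squared norm is a standard device for
products of projections \cite{Halperin,BGM}. F-relaxation and the comparison of
$A_c$ with $S$ are familiar in algebraic multigrid theory
\cite{Stuben,FV,Notay}.

\begin{lemma}\label{lem:energy}
If $A_e\preceq\eta S$ and $A_c\preceq\beta S$ for some $\eta,\beta>0$, then
\[
\|E_{PCTL}\|_A\le 1-\max\Big\{\frac1\eta,\ \frac1{2\beta}\Big\}.
\]
\end{lemma}

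\begin{proof}
Let $J:=(0,0,I)^T$, so that $J^TAJ=A_e$. The F-step, the C-step and the coarse
step correspond to the subspaces $V_F:=\{z:z_e=0\}$, $\operatorname{range}(J)$
and $\operatorname{range}(P)$. Each step changes the error by a vector of its
subspace and makes the new error $A$-orthogonal to that subspace. So the steps
act on the error as the $A$-orthogonal projections $T_F$, $T_C$ and $T$ onto
the three orthogonal complements. With $*$ denoting the $A$-adjoint,
\[
E_{PCTL}=T_FT_CTT_CT_F=(TT_CT_F)^*(TT_CT_F).
\]
Thus $\|E_{PCTL}\|_A$ is the maximum of $\|w\|_A^2$, where
\[
v\in\operatorname{range}(T_F),\quad \|v\|_A=1,\qquad u:=T_Cv,\qquad w:=Tu .
\]

Fix such a $v$ and let $y:=v_e$. The first two blocks of $Av$ vanish, so the
third is $Sy$, and $y^TSy=1$. Therefore $\|Jy\|_A^2\le\eta$ and
$\|Py\|_A^2\le\beta$. Both $Jy$ and $Py$ differ from $v$ by a vector of $V_F$,
so $\ip v{Jy}=\ip v{Py}=1$. Also $\ip u{Jy}=\ip w{Py}=0$. The Cauchy--Schwarz
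inequality gives
\[
1=\ip{v-u}{Jy}^2\le\eta\,\|v-u\|_A^2,\qquad
1=\ip{v-w}{Py}^2\le\beta\,\|v-w\|_A^2 .
\]
Applying Pythagoras' theorem twice, we obtain
\begin{align*}
1-\|w\|_A^2&=\|v-u\|_A^2+\|u-w\|_A^2\\
&\ge\max\Big\{\|v-u\|_A^2,\ \frac12\|v-w\|_A^2\Big\}
\ge\max\Big\{\frac1\eta,\ \frac1{2\beta}\Big\}.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence estimate for the PCTL algorithm}

We now find $\eta$ and $\beta$. The inequalities \eqref{eq:first} and
\eqref{eq:second} below are the two that we share with
\cite[proof of Theorem 3.9]{HHX}, and $\beta$ is the constant of that theorem.

\begin{lemma}\label{lem:compare}
Under assumptions {\rm(1)--(3)}, we have $\rho_1\ge1$, $A_e\preceq\eta S$ and
$A_c\preceq\beta S$, where
\begin{equation}\label{eq:beta}
\eta=\frac1{1-\rho_s},\qquad \beta=1+\frac{(\rho_1-1)\rho_s}{1-\rho_s}.
\end{equation}
\end{lemma}

\begin{proof}
Since $K\preceq\rho_sA_e$, we have $A_e\preceq\eta S$ and
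$K\preceq\rho_s\eta S$.

Let $\alpha\in\{r,i\}$. By \eqref{eq:P}, $N_\alpha\one=K_\alpha\one$, so
$z^T(N_\alpha-K_\alpha)z=\sum_{j<k}(K_\alpha)_{jk}(z_j-z_k)^2\ge0$ for all $z$.
Thus
\begin{equation}\label{eq:first}
K_\alpha\preceq N_\alpha ,
\end{equation}
and in particular $\rho_1\ge1$. The definition of $\rho_1$ gives
$N_\alpha\preceq\sqrt{\rho_1}\,K_\alpha$, or equivalently
$K_\alpha^{-1}\preceq\sqrt{\rho_1}\,N_\alpha^{-1}$. Hence
\begin{equation}\label{eq:second}
P_\alpha A_\alpha P_\alpha=N_\alpha K_\alpha^{-1}N_\alpha
\preceq\sqrt{\rho_1}\,N_\alpha\preceq\rho_1K_\alpha .
\end{equation}
Together these yield
\[
A_c=A_e+\sum_{\alpha=r,i}(P_\alpha A_\alpha P_\alpha-2N_\alpha)
\preceq A_e+(\rho_1-2)K=S+(\rho_1-1)K\preceq\beta S.\qedhere
\]
\end{proof}

The main estimate follows. Its outer inequality is \cite[Theorem 3.10]{HHX}.

\begin{theorem}\label{thm:main}
For the system \eqref{eq:main} under assumptions {\rm(1)--(3)}, and with
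$\beta$ as in \eqref{eq:beta}, the PCTL algorithm satisfies
\begin{equation}\label{eq:bound}
\|E_{PCTL}\|_A\le\min\Big\{\rho_s,\ 1-\frac1{2\beta}\Big\}
\le\kappa:=\frac{\rho_s^2+(2\rho_1-3)\rho_s+(1-\rho_s)\sqrt{\rho_s^2+4\rho_s}}
{2(\rho_1-2)\rho_s+2}.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:energy} and~\ref{lem:compare} give the first inequality. The
second holds for all numbers $0<\rho_s<1$ and $\rho_1\ge1$. Indeed, expanding
shows that
\[
\kappa=1-\frac\gamma\beta,\qquad
\gamma:=\frac{\rho_s+2-\sqrt{\rho_s^2+4\rho_s}}2 .
\]
If $\rho_s\le\frac12$, the square root is at least $3\rho_s$. Then
$\gamma\le1-\rho_s$, and $\beta\ge1$ gives $\kappa\ge\rho_s$. If
$\rho_s\ge\frac12$, the square root is at least $\rho_s+1$. Then
$\gamma\le\frac12$ and $\kappa\ge1-1/(2\beta)$.
\end{proof}

\begin{remark}
Here $E_{PCTL}$ describes the complete iteration, as in Algorithm 2.1 and
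Lemma 3.1 of \cite{HHX}. Thus $\|E_{PCTL}\|_A=\|G_2T\|_A^2$, where $G_2=T_FT_C$
is the post-smoother. One display in \cite[Section 3.2]{HHX} omits the square.
This must be a misprint, because $\kappa$ does not bound $\|G_2T\|_A$. For
example, let $n=1$, $A_r=A_i=3$, $A_e=4$ and $D_{er}=D_{ei}=-1$. Then
$\rho_s=1/6$, $\rho_1=1$ and $\kappa=1/3$. The range of $T_F$ is spanned by
$(6,6,18)^T$, which $TT_C$ maps to $(5,5,0)^T$. So
$\|E_{PCTL}\|_A=150/1080=5/36$, while $\|G_2T\|_A=\sqrt5/6>1/3$.
\end{remark}

\section{Analysis of the factors in the convergence bound}\label{sec:factors}

\subsection{Roles of the parameters $\rho_s$ and $\rho_1$}

By \eqref{eq:beta}, the minimum in \eqref{eq:bound} is nondecreasing in both
$\rho_s$ and $\rho_1$. Its first term is the classical rate of two-block
Gauss--Seidel, that is, of alternating projections on two subspaces
\cite{Aronszajn}. It improves the order of the estimate for weak coupling,
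since $\kappa\sim\sqrt{\rho_s}$ as $\rho_s\to0$ with $\rho_1$ fixed.

The second term accounts for the coarse step. It is the smaller term exactly
when $(2-\rho_1)\rho_s>\frac12$. For $\rho_1=1$ it equals $\frac12$, however
close $\rho_s$ is to $1$.

\subsection{Influence of diagonal dominance and coupling strength}

Write $A_\alpha=(a^\alpha_{kj})$ and
$D_{e\alpha}=\operatorname{diag}(d_k^\alpha)$, and put $d_k^e:=d_k^r+d_k^i$.
Following \cite{HHX}, define
\[
\theta_k^\alpha:=\frac{\sum_ja^\alpha_{kj}}{a^\alpha_{kk}},\qquad
\delta_k^\alpha:=\frac{|d_k^\alpha|}{a^\alpha_{kk}}\qquad(\alpha=r,i,e),
\]
and
\[
\mu_s:=\max_k\frac{\delta_k^e}{\theta_k^e},\qquad
\mu_1:=\max_{\alpha=r,i}\max_k
\frac{(2-\theta_k^\alpha)(1-\theta_k^\alpha+\delta_k^\alpha)}{\delta_k^\alpha}.
\]
Assumptions (1)--(3) give $0<\mu_s<1$. The next result contains
\cite[Theorem 4.1]{HHX}. As in that paper, we bound the two parameters by means
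of row sums.

\begin{theorem}\label{thm:computable}
Under assumptions {\rm(1)--(3)}, both inequalities in \eqref{eq:bound} remain
true when $\rho_s$ and $\rho_1$ are replaced everywhere, including in $\beta$,
by $\mu_s$ and $\mu_1^2$.
\end{theorem}

\begin{proof}
The minimum in \eqref{eq:bound} is nondecreasing in both parameters, and the
second inequality holds on all of $(0,1)\times[1,\infty)$. So it suffices to
show that $\rho_1\le\mu_1^2$ and $\rho_s\le\mu_s$.

For $\alpha=r,i$, put $p:=P_\alpha\one$. By \eqref{eq:P} and (3),
$A_\alpha p=-D_{e\alpha}\one\le A_\alpha\one$. Since $A_\alpha^{-1}$ is
nonnegative, $p\le\one$. Row $k$ of the same equation now gives
\[
p_k=\delta_k^\alpha+\sum_{j\ne k}\frac{|a_{kj}^\alpha|}{a_{kk}^\alpha}\,p_j
\le\delta_k^\alpha+1-\theta_k^\alpha .
\]
The matrix $L_\alpha^{-1}$ is similar to $-P_\alpha D_{e\alpha}^{-1}A_\alpha$,
whose $k$th absolute row sum is
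$p_k(2-\theta_k^\alpha)/\delta_k^\alpha\le\mu_1$. Hence $\rho_1\le\mu_1^2$.

Next, $P_\alpha\one\le\one$ gives
\[
K\one=(N_r+N_i)\one\le-(D_{er}+D_{ei})\one\le\mu_sA_e\one .
\]
Multiplying by the nonnegative matrix $A_e^{-1}$ shows that the nonnegative
matrix $A_e^{-1}K$ has row sums at most $\mu_s$. Hence $\rho_s\le\mu_s$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For symmetric 3-T systems satisfying (1)--(3), and with exact subproblem
solves, the estimate of Hao, Huang and Xu follows from the energy lost in two
projections and a comparison of $A_e$ and $A_c$ with the Schur complement. The
argument gives the bound $\min\{\rho_s,1-1/(2\beta)\}$, which never exceeds
$\kappa$. Their estimate in terms of diagonal dominance and coupling strength
follows from it by row-sum bounds.

\end{document}
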